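\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Measures of skewness and kurtosis that are stable under independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variables are often screened by ranking them according to skewness or kurtosis. The conventional moment-based measures are sensitive to outliers, but their signs are unaffected by Gaussian measurement error, and so are their rankings when the noise-to-signal ratio is common. We ask which other measures have this stability. We consider continuous functionals of smooth, positive, rapidly decreasing densities, taken symmetric in the case of kurtosis. If such a functional satisfies Oja's criteria and keeps its ranking at one noise level, it is a monotone function of the conventional skewness or kurtosis. If it satisfies the criteria strictly, vanishes at the Gaussian distributions and keeps only its zeros, it has the sign of the conventional measure. The reason is that, after an arbitrarily small perturbation, strong Gaussian noise turns an inequality between cumulants into van Zwet's ordering. We also prove that two nonempty open scale-invariant sets of such distributions are either separated by the sign of one cumulant or have a finite convolution product in common. It follows that no nonconstant measure satisfying Oja's criteria is both stable in its ranking and continuous in the quadratic Wasserstein distance, as the Hermite and Rescaled L-moments are.
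\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62E10; 60E15; 62G35

\section{Introduction}\label{sec:intro}

When a data set has thousands of variables, only a few marginal distributions can be inspected, and a summary statistic has to choose them. Its values are used in two ways. Their order gives a ranked list, and their signs classify the variables as skewed to the left or right, or as platykurtic or leptokurtic. The list and the classification are meant to describe an underlying quantity, such as the expression level of a gene. They should therefore withstand both gross errors in a few observations and ordinary measurement error in all of them.

Write $\kappa_r(X)$ for the $r$-th cumulant of a random variable $X$, and $\kappa_r^*=\kappa_r/\kappa_2^{r/2}$. The \textit{conventional} skewness and excess kurtosis are $\gamma_1=\kappa_3^*$ and $\gamma_2=\kappa_4^*$. They handle gross errors badly and measurement error very well. Let $Z$ be an independent standard Gaussian variable, and let
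\begin{equation}\label{eqn:noise}
N_\beta X=X+\beta\sd(X)Z
\end{equation}
be $X$ observed at the noise-to-signal ratio $\beta>0$. Then
\begin{equation}\label{eqn:shrink}
\kappa_r^*(N_\beta X)=(1+\beta^2)^{-r/2}\kappa_r^*(X),\qquad r\geq3,
\end{equation}
so no rank and no sign changes. Moreover, a sum of independent variables whose $r$-th cumulants have a common sign has that sign too.

An, Zhang, Oja and Marron (2019) showed on cancer genetics data how outliers can take over the lists produced by the conventional measures. With the cumulants as their model, they looked for robust summaries that vanish at the Gaussian distributions for a structural reason. They studied two variants of the L-moments of Hosking (1990): the Hermite L-moments (HL-moments), which go back to Brown and Hettmansperger (1996) and Decurninge (2014), and the Rescaled L-moments (RL-moments). These \textit{Gaussian Centered L-moments} satisfy the criteria of Oja (1981) for measures of shape, and at Tukey's $h$ distributions their influence functions grow almost linearly. The cumulants, however, do more than vanish at a Gaussian distribution, since they disregard a Gaussian summand of any distribution. This raises the question whether a robust measure of shape, of any construction, can be Gaussian centered in this stronger sense, at least in its ranks or its signs.

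Earlier characterizations of the cumulants assume exact additivity. Mattner (1999, 2004) proved that the continuous functionals that are additive under convolution are the finite linear combinations of cumulants; de la Cerda (2026) gave an elementary proof for functions of finitely many moments. Radoji\v{c}i\'c, Nordhausen and Oja (2020) characterized the mean and variance by additivity, and remarked that quantile-based measures appear to lack it. These results do not answer our question, because stability of ranks or signs imposes no equation on the values of a measure. A second line of work studies orderings that are created by noise. Pomatto, Strack and Tamuz (2020) showed that an inequality between means, or between variances at equal means, becomes stochastic dominance after a specially constructed noise is added. Guan, Zou and Hu (2026) treated stochastic dominance of higher order, and Mu, Pomatto, Strack and Tamuz (2024) classified the monotone additive statistics. Those orderings are defined by linear inequalities and are preserved by convolution. The orderings of van Zwet (1964), on which Oja's criteria rest, are nonlinear and are not preserved by convolution.

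In this paper we answer the question for the continuous population functionals defined in Section \ref{sec:math}. Section \ref{sec:noise} shows that, up to arbitrarily small perturbations, strong Gaussian noise makes two variables comparable in van Zwet's sense exactly when their cumulants are ordered. This yields our main result, Theorem \ref{thm:main}: a continuous measure that satisfies Oja's criteria and keeps its ranking under \eqref{eqn:noise} is a monotone function of $\gamma_1$ or, on symmetric distributions, of $\gamma_2$. There are parallel statements for signs and for zeros. Section \ref{sec:sums} drops Oja's criteria and shows that, for continuous location and scale invariant functionals taking both signs, the sign rule for sums already singles out the signs of cumulants. Section \ref{sec:robust} draws the consequences for robustness. All proofs are in the Supplementary Material at the end of the paper.

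\section{Mathematical preliminaries}\label{sec:math}

We identify a random variable with its distribution and its density. The terms of a sum of random variables are always independent. The variables $Z,Z'$ are standard Gaussian, with distribution function $\Phi$ and density $\phi$. A variable is \textit{standardized} if it has mean zero and variance one.

\subsection{Distributions and continuity}

Let $\cP$ be the set of strictly positive smooth densities $f$ on $\mR$ for which all the norms
\[\|f\|_k=\max_{j\leq k}\sup_x(1+|x|)^k|f^{(j)}(x)|,\qquad k=0,1,\cdots,\]
are finite, with the topology given by these norms. Let $\cP_s$ consist of the even densities in $\cP$. To treat skewness and kurtosis together, we let $r\in\{3,4\}$ and put $\cP_3=\cP$ and $\cP_4=\cP_s$.

Convergence in $\cP$ implies convergence of all moments, all quantiles and all derivatives of the density. Continuity on $\cP$ is therefore a mild requirement which carries no robustness. A measure defined on a larger class is covered through its restriction to $\cP_r$. We call $\theta:\cP_r\to\mR$ \textit{invariant} if $\theta(aX+b)=\theta(X)$ whenever $a>0$ and $X,aX+b\in\cP_r$.

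\subsection{Oja's criteria}

For $X\in\cP$ with distribution function $F$, define
\[Q_X=F^{-1}\circ\Phi,\qquad c_X=Q_X''/Q_X'.\]
The graph of $Q_X$ is the Gaussian quantile plot of $X$, and its Hermite coefficients are the HL-moments. We call $c_X$ the \textit{curvature} of $X$. It satisfies $c_{aX+b}=c_X$ for $a>0$, and $c_{-X}(z)=-c_X(-z)$.

If $Y$ has distribution function $G$ and $T=G^{-1}\circ F$, then $\log T'(Q_X)=\log Q_Y'-\log Q_X'$. Hence $T''(Q_X(z))$ has the sign of $c_Y(z)-c_X(z)$, and van Zwet's orderings take the following form.

\begin{defn}
For $X,Y\in\cP_3$, write $X\preceq_3Y$ if $c_X\leq c_Y$ on $\mR$, that is, if $T$ is convex. For $X,Y\in\cP_4$, write $X\preceq_4Y$ if $c_X\leq c_Y$ on $(0,\infty)$, that is, if $T$ is concave to the left of zero and convex to the right. Write $X\prec_rY$ if the inequality is strict at every point.
\end{defn}

\begin{defn}
An \textit{Oja measure of order $r$} is a continuous invariant functional $\theta:\cP_r\to\mR$ such that $X\preceq_rY$ implies $\theta(X)\leq\theta(Y)$. It is \textit{strict} if $X\prec_rY$ implies $\theta(X)<\theta(Y)$, and \textit{Gaussian centered} if $\theta(Z)=0$.
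\end{defn}

Oja (1981) also requires a measure of skewness to change sign under reflection; we shall not need this. The conventional measures are Oja measures (van Zwet, 1964), and they are strict (Subsection \ref{s:basic}). Other Oja measures are the L-skewness and L-kurtosis, their HL and RL versions (An et al., 2019, Theorems 3.1 and 3.3), and the quantile-based measures of Bowley and Ruppert used as baselines in that paper.

\section{Gaussian noise}\label{sec:noise}

\subsection{Orderings created by noise}

The orderings $\preceq_r$ demand an inequality at every quantile, so Oja's criteria leave a measure free on most pairs of distributions. Noise alone does not remove this freedom. If $X$ and $Y$ are bounded, the map $T$ between $X+\sigma Z$ and $Y+\sigma Z$ stays within a bounded distance of the identity, and so it cannot be strictly convex on $\mR$. We show that this obstruction in the tails disappears under an arbitrarily small contamination.

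Let $W$ equal zero with probability $1-\eps$, and be exponential with rate $\lambda$ with probability $\eps$. Let $W'$ be an independent copy of $W$, and define
\begin{equation}\label{eqn:perturb}
\begin{array}{lll}
X^-=X-W,&Y^+=Y+W&\text{if }r=3,\\[2pt]
X^-=X+(2\Var W)^{1/2}Z',\quad&Y^+=Y+W-W'\quad&\text{if }r=4.
\end{array}
\end{equation}
The two operations add the same amount to the variance. For $X,Y\in\cP_r$ and fixed $\lambda$, we have $X^-\to X$ and $Y^+\to Y$ in $\cP_r$ as $\eps\to0$.

\begin{thm}\label{thm:order}
Let $r\in\{3,4\}$ and $b,\Delta>0$. There is $\lambda_0>0$ with the following property. Let $B_1$ and $B_2$ take values in $[-b,b]$, and be symmetric about zero if $r=4$. Let $X$ and $Y$ be obtained from $B_1$ and $B_2$ by adding centered Gaussian variables of any variances. If $\kappa_r(Y)-\kappa_r(X)\geq\Delta$, then for each $\lambda\in(0,\lambda_0]$ and $\eps\in(0,1)$,
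\[X^-+\sigma Z\prec_rY^++\sigma Z\qquad\text{for all sufficiently large }\sigma.\]
\end{thm}
\begin{proof}See Subsections \ref{s:curv} and \ref{s:order}.\end{proof}

The proof compares the two curvatures at all quantiles at once. At $z=\sigma t$ with $|t|<\lambda$, the curvature is asymptotically $\sigma^{-3}\{K(t)/t\}''$, where $K$ is the cumulant generating function. Beyond that range the exponential tail takes over, and the main work is a bound that holds uniformly through the transition. The function $K(t)/t$, and the device of perturbing the tails to obtain comparability, were used for first-order stochastic dominance by Mu et al. (2024).

Call a pair $(X,Y)$ in $\cP_r$ \textit{eventually ordered} if $\Var X=\Var Y$ and $X+\sigma Z\prec_rY+\sigma Z$ for all large $\sigma$. The conventional measures can be recovered from this notion.

\begin{cor}\label{cor:closure}
Let $X,Y\in\cP_r$ have equal variances. Then $\kappa_r(X)\leq\kappa_r(Y)$ if and only if $(X,Y)$ is a limit of eventually ordered pairs.
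\end{cor}
\begin{proof}See Subsection \ref{s:order}.\end{proof}

\subsection{Characterization of the conventional measures}

We distinguish three ways in which the outcome of a screening can be stable.

\begin{defn}
Fix $\beta>0$. At the level $\beta$, a functional $\theta:\cP_r\to\mR$
\begin{itemize}
\item[a.] \textit{preserves rankings} if $\theta(X)<\theta(Y)$ implies $\theta(N_\beta X)<\theta(N_\beta Y)$;
\item[b.] \textit{preserves signs} if $\sign\theta(N_\beta X)=\sign\theta(X)$ whenever $\theta(X)\neq0$;
\item[c.] \textit{preserves zeros} if $\theta(X)=0$ implies $\theta(N_\beta X)=0$.
\end{itemize}
\end{defn}

The third property asks only that Gaussian measurement error should not create skewness or excess kurtosis in a variable that had none. Each property is needed at just one level, which may be arbitrarily small.

\begin{thm}\label{thm:main}
Let $\theta$ be an Oja measure of order $r\in\{3,4\}$, and fix a level $\beta>0$.
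\begin{itemize}
\item[a.] If $\theta$ preserves rankings, then $\theta=h(\kappa_r^*)$ on $\cP_r$ for a nondecreasing function $h$. If $\theta$ is also strict, then $h$ is strictly increasing.
\item[b.] If $\theta$ takes both signs and preserves signs, then $\sign\theta(X)=\sign\kappa_r(X)$ whenever $\theta(X)\neq0$.
\item[c.] If $\theta$ is strict, is Gaussian centered and preserves zeros, then $\sign\theta=\sign\kappa_r$ on all of $\cP_r$.
\end{itemize}
\end{thm}
\begin{proof}See Subsection \ref{s:main}.\end{proof}

By \eqref{eqn:shrink}, strictly increasing functions of $\kappa_r^*$ preserve rankings at every level, and functionals with the sign of $\kappa_r$ preserve signs and zeros. Thus parts a and c are complete characterizations among the strict measures. In particular, a strict Oja measure has a stable ranked list if and only if its list is the conventional one.

No differentiability is assumed. For a functional that is differentiable at the Gaussian, with a positive derivative in the direction of the $r$-th Hermite polynomial, the link with $\kappa_r$ can be read from a first-order expansion. In general there is no such expansion, and Oja's criteria have to take its place. Theorem \ref{thm:example} shows that part b is false without them.

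\section{Independent sums}\label{sec:sums}

A variable of interest is often itself a sum of independent contributions. We say that $\theta$ obeys the \textit{sum rule} if each of the sets $\{\theta>0\}$ and $\{\theta<0\}$ is closed under independent sums. For example, right-skewed contributions should have a right-skewed total. This rule can be analyzed without Oja's criteria, by means of the following theorem of the alternative.

\begin{thm}\label{thm:alt}
Let $\cU$ and $\cV$ be nonempty open subsets of $\cP$, or of $\cP_s$, each closed under $X\mapsto aX$ for $a>0$. Then exactly one of the following holds.
\begin{itemize}
\item[a.] There are $j\geq1$ and $s\in\{-1,1\}$ such that $s\kappa_j>0$ on $\cU$ and $s\kappa_j<0$ on $\cV$.
\item[b.] There are $X_1,\cdots,X_m\in\cU$ and $Y_1,\cdots,Y_n\in\cV$, with $m,n\geq1$, such that $X_1+\cdots+X_m$ and $Y_1+\cdots+Y_n$ have the same distribution.
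\end{itemize}
\end{thm}
\begin{proof}See Subsection \ref{s:alt}.\end{proof}

The equality in part b is exact and the sums are finite. Matching any number of moments would not give this. The proof matches the real zeros of two characteristic functions, then approximates the logarithm of their ratio, and finally absorbs the error in compound Poisson factors. The idea of reaching exact identities through auxiliary convolution factors comes from Ruzsa and Sz\'ekely (1988) and Mattner (1999). For invariant functionals we obtain a counterpart of Mattner's theorem that involves signs only.

\begin{cor}\label{cor:sum}
Let $\theta$ be a continuous invariant functional on $\cP$, or on $\cP_s$, that takes both signs and obeys the sum rule. Then there are $j\geq3$ and $s\in\{-1,1\}$ such that
\[\sign\theta(X)=s\sign\kappa_j(X)\qquad\text{whenever }\theta(X)\neq0.\]
If in addition $\theta$ is a strict Oja measure of order $r$, then $\sign\theta=\sign\kappa_r$ on $\cP_r$.
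\end{cor}
\begin{proof}See Subsection \ref{s:alt}.\end{proof}

\section{Robustness}\label{sec:robust}

Our functionals need not have influence functions. In the spirit of Kr\"atschmer, Schied and Z\"ahle (2014), we grade their robustness by continuity in the Wasserstein distances
\[d_p(F,G)=\left(\int_0^1|F^{-1}(u)-G^{-1}(u)|^p\,\mathrm{d}u\right)^{1/p},\qquad p\geq1.\]
A smaller $p$ means that more distant outliers are tolerated. The measure $\kappa_r^*$ is continuous in $d_r$, but not in $d_p$ for $p<r$. The L-, HL- and RL-moments are integrals of $F^{-1}$ against square integrable weights, so their ratios are continuous in $d_2$. The measures of Bowley and Ruppert are continuous on $\cP$ in every $d_p$. The next theorem covers all of these, and every other Oja measure that improves at all on the conventional one in this scale.

\begin{thm}\label{thm:robust}
Let $\theta$ be a nonconstant Oja measure of order $r$ that is continuous in $d_p$ for some $p<r$. Let $I_1$ and $I_2$ be any open intervals that meet the range of $\theta$.
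\begin{itemize}
\item[a.] There is an eventually ordered pair $(X,Y)$ with $\theta(X)\in I_1$ and $\theta(Y)\in I_2$.
\item[b.] There is no level at which $\theta$ preserves rankings. If $\theta$ takes both signs, there is none at which it preserves signs. If $\theta$ is strict and Gaussian centered, there is none at which it preserves zeros.
\item[c.] Some distribution is both a finite sum of variables with $\theta\in I_1$ and a finite sum of variables with $\theta\in I_2$.
\end{itemize}
\end{thm}
\begin{proof}See Subsection \ref{s:robust}.\end{proof}

The failure is not confined to near ties. In part a, $X$ may stand near the top of the range of $\theta$ and $Y$ near the bottom. Once the noise is strong enough, every Oja measure of order $r$ ranks $Y$ at least as high as $X$.

Robustness, Oja's criteria and preservation of signs are therefore incompatible for a measure that takes both signs. For skewness, any two of them are compatible. Bowley's measure has the first two, and $\gamma_1$ has the last two. The remaining case is supplied by the following theorem.

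\begin{thm}\label{thm:example}
There is a bounded invariant functional $\theta_0$ on $\cP$, with $\theta_0(-X)=-\theta_0(X)$, that is continuous under weak convergence, takes both signs, and preserves signs and zeros at every level. It is positive at some distributions with $\kappa_3<0$.
\end{thm}
\begin{proof}See Subsection \ref{s:robust}.\end{proof}

These are statements about population values over all of $\cP_r$. They do not say how often a reversal occurs in a given data set, and they leave intact the advantage of L-moments in the presence of outliers. They show that the accompanying loss of stability under measurement error cannot be repaired by a better choice of weights or of centering.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{thm}{0}

\subsection{Elementary properties of $\cP$}\label{s:basic}

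For a finite signed measure $\mu$, put $|\mu|_k=\int(1+|x|)^k\,\mathrm{d}|\mu|(x)$. Since $1+|x+y|\leq(1+|x|)(1+|y|)$,
\begin{equation}\label{eqn:norms}
\|f*\mu\|_k\leq\|f\|_k|\mu|_k,\qquad|\mu*\nu|_k\leq|\mu|_k|\nu|_k.
\end{equation}

\begin{lem}\label{lem:basic}
Let $X\in\cP_r$. When $r=4$, the variables $A$ and $B$ below are symmetric about zero.
\begin{itemize}
\item[a.] If $A$ has all moments finite, then $X+aA\in\cP_r$, and it depends continuously on $a$.
\item[b.] If $X$ is standardized, then for each neighborhood of $X$ there is a bounded standardized $B$ such that $(1-\tau^2)^{1/2}B+\tau Z$ lies in that neighborhood for all small $\tau>0$.
\item[c.] The map $(\kappa_1,\cdots,\kappa_m)$ is continuous and open on $\cP$, and so is $(\kappa_2,\kappa_4,\cdots,\kappa_{2m})$ on $\cP_s$.
\item[d.] Each neighborhood of $X$ contains $X_0$ and $X_1$ with $X_0\prec_rX\prec_rX_1$.
\end{itemize}
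\end{lem}
\begin{proof}
Let $f$ be the density of $X$. Part a follows from \eqref{eqn:norms} and the mean value theorem. For part b, multiply $f$ by a wide, even, smooth cutoff, normalize and standardize. This gives a smooth compactly supported density as close to $f$ as desired in any given norm, and the Gaussian smoothing converges to it as $\tau\to0$.

For part c, add to $f$ a small smooth function with integral zero and support in $\{1\leq|x|\leq2\}$, taken even if $r=4$. The monomials are linearly independent on that set. Hence the relevant moments, and so the cumulants, can be moved to any nearby values.

For part d, let $T_u(x)=x+ug(x)$, where $g(x)=(1+x^2)^{1/2}$ if $r=3$ and $g(x)=x-\arctan x$ if $r=4$. All derivatives of $g$ of positive order are bounded. So $T_u(X)\in\cP_r$ for small $|u|$, and $T_u(X)\to X$ as $u\to0$. The sign of $g''$ gives $T_{-u}(X)\prec_rX\prec_rT_u(X)$ for small $u>0$.
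\end{proof}

The law of $W$ differs from the point mass at zero by $O(\eps)$ in each norm $|\cdot|_k$. With \eqref{eqn:norms} and part a, this gives the convergence stated after \eqref{eqn:perturb}.

To see that $\kappa_r^*$ is strict, let $X\prec_rY$. A small perturbation of $Y$ as in part c changes $c_Y$ uniformly little, and only on a compact set, which excludes zero if $r=4$. It therefore keeps the ordering, and it can be chosen to lower $\kappa_r^*$. Van Zwet's inequality for the perturbed pair gives $\kappa_r^*(X)<\kappa_r^*(Y)$.

\subsection{Curvature under strong noise}\label{s:curv}

Let $A$ have all moments finite. Put
\begin{equation}\label{eqn:Gamma}
q_\sigma(t)=Q_{A+\sigma Z}(\sigma t)-\sigma^2t,\qquad
\Gamma_{A,\sigma}(t)=\sigma^3c_{A+\sigma Z}(\sigma t)=\frac{q_\sigma''(t)}{1+\sigma^{-2}q_\sigma'(t)}.
\end{equation}
The number $q=q_\sigma(t)$ solves $E\Phi(\sigma t+(q-A)/\sigma)-\Phi(\sigma t)=0$. Divide by $\phi(\sigma t)/\sigma$ and write $s=1/\sigma$. The equation becomes
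\begin{equation}\label{eqn:Psi}
\Psi(t,q,s):=E\int_0^{q-A}w(v)\,\mathrm{d}v=0,\qquad w(v)=e^{-tv-s^2v^2/2}.
\end{equation}
Its solution is unique, because $\Psi_q=Ew(q-A)>0$. The three lemmas below treat the central range, a light tail and an exponential tail.

\begin{lem}\label{lem:center}
Suppose that $K(t)=\log Ee^{tA}$ is finite on $(-\lambda,\lambda)$. Let $M_A(t)=K(t)/t$, with $M_A(0)=EA$. As $\sigma\to\infty$, we have $\Gamma_{A,\sigma}\to M_A''$ and $\Gamma_{A,\sigma}'\to M_A'''$, uniformly on compact subsets of $(-\lambda,\lambda)$.
\end{lem}
\begin{proof}
By dominated convergence, $\Psi$ is smooth on $(-\lambda,\lambda)\times\mR\times\mR$. At $s=0$ it equals $(1-e^{K(t)-tq})/t$, or $q-EA$ if $t=0$, and so its zero is $q=M_A(t)$. By the implicit function theorem and uniqueness, the solution of \eqref{eqn:Psi} is a smooth function of $(t,s)$ on a neighborhood of $(-\lambda,\lambda)\times\{0\}$. Hence $q_\sigma\to M_A$ locally uniformly with all derivatives, and \eqref{eqn:Gamma} gives the result.
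\end{proof}

\begin{lem}\label{lem:light}
Suppose that $A\leq0$, and let $t_0>0$. There are $L,C>0$ such that, for all large $\sigma$ and all $t\geq t_0$,
\[q_\sigma(t)\geq-L,\qquad|\Gamma_{A,\sigma}(t)|\leq C/t.\]
\end{lem}
\begin{proof}
Choose $L>0$ with $E(A+L)_+>1/t_0$, and take $\sigma$ so large that $s^2L\leq t_0/2$. On $[-L,\infty)$ we then have $-w'/w=t+s^2v\geq t/2$. In particular, $w\geq1$ on $[-L,0]$. Since $\int_0^\infty w\leq1/t$,
\[\Psi(t,-L,s)\leq1/t_0-E(A+L)_+<0.\]
Thus $q_\sigma(t)>-L$, and $D=q_\sigma(t)-A\geq-L$.

Put $m=\Psi_q=Ew(D)$ and $I_j=E\big|\int_0^D|v|^jw(v)\,\mathrm{d}v\big|$. Below, $C$ denotes constants that do not depend on $t$ or $\sigma$. On $\{D<0\}$ we have $\int_D^0w\leq2w(D)/t$. By \eqref{eqn:Psi}, the events $\{D<0\}$ and $\{D>0\}$ contribute equally to $I_0$. Hence $I_0\leq4m/t$.

For $D>0$, the density proportional to $w1_{[0,D]}$ has a decreasing likelihood ratio with respect to the exponential density of rate $t$. So $\int_0^Dv^jw\leq j!\,t^{-j}\int_0^Dw$. For $D<0$ we have $|v|\leq L$ on the range of integration. It follows that $I_1,I_2\leq Cm/t$. Also $Dw(D)\leq\int_0^Dw$ for $D>0$, so $E|D|w(D)\leq Lm+I_0\leq Cm$. Therefore
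\begin{gather*}
|\Psi_t|\leq I_1\leq Cm/t,\qquad|\Psi_{tt}|\leq I_2\leq Cm/t,\\
|\Psi_{tq}|=|EDw(D)|\leq Cm,\qquad|\Psi_{qq}|=|E(t+s^2D)w(D)|\leq Ctm.
\end{gather*}
Implicit differentiation gives $q_\sigma'=-\Psi_t/m$ and $q_\sigma''=-\{\Psi_{tt}+2\Psi_{tq}q_\sigma'+\Psi_{qq}(q_\sigma')^2\}/m$. Both are at most $C/t$ in absolute value, and \eqref{eqn:Gamma} completes the proof.
\end{proof}

\begin{lem}\label{lem:heavy}
Suppose that $A=A_0+W$, where $A_0\leq0$. For every $\Lambda>0$ there is $\delta\in(0,\lambda/4]$ such that, for all large $\sigma$ and all $t\geq\lambda-\delta$,
\[\Gamma_{A,\sigma}(t)\geq\Lambda/t.\]
\end{lem}
\begin{proof}
Let $R=(1-\Phi)/\phi$ be the Mills ratio. We use the standard facts that $R$ and $1/R(z)-z$ are decreasing, and that for $z>0$,
\[z\leq1/R(z)\leq z+1/z,\qquad-R'(z)=1-zR(z)\geq z^{-2}-3z^{-4}.\]

\textit{Step 1: an exact formula.} Let $S$, $f$, $Q$ and $c$ be the survival function, density, Gaussian quantile map and curvature of $A+\sigma Z$. Put $z=\sigma t$, $x=Q(z)$ and $y=x/\sigma$. From $Q'(z)=(S/f)(x)/R(z)$ we obtain
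\[R(z)c(z)=(S/f)'(x)-R'(z).\]
Now $S(\sigma y)=\int P(A>\sigma u)\phi(u-y)\,\mathrm{d}u$. Let $U$ have density proportional to this integrand, and put $m=y-EU$ and $v=\Var U$. Differentiation in $y$ gives $m=\sigma f(x)/S(x)>0$ and $\mathrm{d}m/\mathrm{d}y=1-v$. Hence $(S/f)'(x)=-(1-v)/m^2$, and
\begin{equation}\label{eqn:hazard}
z^2R(z)c(z)\geq1-(1-v)\frac{z^2}{m^2}-\frac{3}{z^2}.
\end{equation}

\textit{Step 2: the law of $U$.} For $a\geq0$ we have $P(A>a)=ke^{-\lambda a}$, where $k=\eps Ee^{\lambda A_0}\in(0,1)$. Put $d=\lambda\sigma-y$. The density of $U$ is then proportional to $\omega(u)\phi(u+d)$, where
\[\omega(u)=1\quad(u\geq0),\qquad0\leq\omega(u)\leq k^{-1}e^{\lambda\sigma u}\quad(u<0).\]
The normalizing constant is at least $1-\Phi(d)$. Since $A\geq A_0$, Lemma \ref{lem:light} for $A_0$ with $t_0=\lambda/2$ gives $y\geq z-L/\sigma$. Write $d_*=\max(d,1)$ and $d_-=\max(-d,0)$. For $\delta\leq\lambda/4$, large $\sigma$ and all $t\geq\lambda-\delta$,
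\begin{equation}\label{eqn:d}
d_*\leq2\delta\sigma\leq\lambda\sigma/2.
\end{equation}
We claim that
\begin{equation}\label{eqn:U}
v\geq a_0/d_*^2,\qquad EU\leq d_-+1/d_*,\qquad|1-v|\leq C/d^2\ \text{ if }d\leq-1.
\end{equation}
Here and below, $a_0\in(0,1]$ and $C$ do not depend on $\delta$, $\sigma$ or $t$.

If $d\geq0$, then $\omega(u)\phi(u+d)\leq\phi(d)/k$ for all $u$, because $d\leq\lambda\sigma$. The density of $U$ is then at most $1/\{kR(d)\}\leq Cd_*$. If $d<0$, it is at most $2\phi(0)/k$. A density bounded by $H$ has variance at least $1/(12H^2)$, which proves the first bound. The second follows from $EU\leq E(U\,|\,U>0)=1/R(d)-d$. For the third, the unnormalized density of $U+d$ equals $\phi$ on $[d,\infty)$ and is at most $\phi/k$ elsewhere. Its moments of orders $0$, $1$ and $2$ thus differ from those of $\phi$ by at most $k^{-1}\int_{-\infty}^d(1+u^2)\phi(u)\,\mathrm{d}u\leq C/d^2$, and its mass is at least $1/2$. This proves \eqref{eqn:U}.

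\textit{Step 3: the lower bound.} By \eqref{eqn:d} and \eqref{eqn:U}, for large $\sigma$,
\[m\geq\lambda\sigma-\max(d,0)-1\geq\lambda\sigma/4,\qquad z-m\leq L/\sigma+EU\leq d_-+C/d_*.\]
Hence $z/m\leq1+\xi$, where $\xi=C(d_-+1/d_*)/\sigma$. Suppose that $v<1$. Then
\[(1-v)(2\xi+\xi^2)\leq C/(d_*\sigma).\]
For $d\geq-1$ this holds because $\xi\leq C/(d_*\sigma)$. For $d<-1$ it follows from $\xi\leq C|d|/\sigma$ and the third bound in \eqref{eqn:U}. Consequently,
\[1-(1-v)\frac{z^2}{m^2}\geq\frac{a_0}{d_*^2}-\frac{C}{d_*\sigma}\geq\frac{a_0-2C\delta}{d_*^2}.\]
This also holds when $v\geq1$, since the left side is then at least one. For $\delta\leq a_0/(4C)$, inequalities \eqref{eqn:hazard} and \eqref{eqn:d} now give
\[\sigma^2z^2R(z)c(z)\geq\frac{a_0}{8\delta^2}-\frac{12}{\lambda^2}.\]
Choose $\delta$ so that the right side is at least $\Lambda$. As $zR(z)\leq1$, we get $t\,\Gamma_{A,\sigma}(t)=\sigma^2zc(z)\geq\Lambda$.
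\end{proof}

Curvature is unchanged by shifts. The bounds on $\Gamma_{A,\sigma}$ in Lemmas \ref{lem:light} and \ref{lem:heavy} therefore hold whenever $A$, respectively $A_0$, is bounded above.

\subsection{Proofs of Theorem \ref{thm:order} and Corollary \ref{cor:closure}}\label{s:order}

If $|B|\leq b$, then $|Ee^{tB}-1|\leq e^{1/2}-1<1$ for complex $t$ with $|t|\leq1/(2b)$. The cumulant generating function of $B$ is thus analytic on this disc and bounded by an absolute constant. By Cauchy's estimates,
\[M_B''(t)=\kappa_3(B)/3+O(|t|),\qquad\text{and}\qquad M_B''(t)=\kappa_4(B)t/4+O(|t|^3)\ \text{ for symmetric }B,\]
with constants that depend only on $b$. Gaussian summands do not affect $\kappa_r$. So there is $\lambda_0=\lambda_0(b,\Delta)$ such that
\begin{equation}\label{eqn:gap}
M_{B_2}''(t)-M_{B_1}''(t)\geq
\begin{cases}\Delta/6&\text{for }|t|\leq\lambda_0,\text{ if }r=3,\\
\Delta t/8&\text{for }0\leq t\leq\lambda_0,\text{ if }r=4.\end{cases}
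\end{equation}

Fix $\lambda\leq\lambda_0$ and $\eps$. Put $(A_1,A_2)=(B_1-W,B_2+W)$ if $r=3$, and $(A_1,A_2)=(B_1,B_2-W'+W)$ if $r=4$. The cumulant generating function of $W$ is
\[K_W(t)=\log\frac{1-(1-\eps)t/\lambda}{1-t/\lambda}=\sum_{j\geq1}\frac{1-(1-\eps)^j}{j}\left(\frac t\lambda\right)^j,\qquad|t|<\lambda.\]
Passing from $M_{B_2}-M_{B_1}$ to $M_{A_2}-M_{A_1}$ adds $\{K_W(t)-K_W(-t)\}/t$ if $r=3$, and $\{K_W(t)+K_W(-t)\}/t$ if $r=4$. The first is an even and the second an odd power series, both with nonnegative coefficients. Hence \eqref{eqn:gap} remains true for $M_{A_2}''-M_{A_1}''$ when $|t|<\lambda$.

We can write $X^-+\sigma Z=A_1+\sigma_1Z$ and $Y^++\sigma Z=A_2+\sigma_2Z$ in distribution, where $e_i=\sigma/\sigma_i\to1$. The difference of their curvatures at $\sigma t$, multiplied by $\sigma^3$, is
\[H_\sigma(t)=e_2^3\,\Gamma_{A_2,\sigma_2}(e_2t)-e_1^3\,\Gamma_{A_1,\sigma_1}(e_1t).\]
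Apply Lemma \ref{lem:light} to $A_1$ with $t_0=\lambda/2$, and then Lemma \ref{lem:heavy} to $A_2$ with $\Lambda=2C$. For large $\sigma$ this gives $tH_\sigma(t)\geq2Ce_2^2-Ce_1^2>0$ for all $t\geq\lambda-\delta/2$.

Let $r=3$. The same argument applies to the pair $(-A_2,-A_1)$. After decreasing $\delta$, it gives $H_\sigma>0$ on $(-\infty,-\lambda+\delta/2]$. On the remaining compact interval, Lemma \ref{lem:center} shows that $H_\sigma$ converges uniformly to a function that is at least $\Delta/6$.

Let $r=4$. Then $H_\sigma$ is odd, so $H_\sigma(t)/t=\int_0^1H_\sigma'(ut)\,\mathrm{d}u$. By Lemma \ref{lem:center}, this converges uniformly on $(0,\lambda-\delta/2]$ to a function that is at least $\Delta/8$. In both cases $H_\sigma>0$ on the whole required range for large $\sigma$, which proves the theorem.

For the corollary, an eventually ordered pair satisfies $\kappa_r(X)\leq\kappa_r(Y)$, because $\kappa_r^*$ is an Oja measure and the variances are equal. This inequality passes to limits. Conversely, let $\kappa_r(X)\leq\kappa_r(Y)$. We may assume that both variables are standardized and, by Lemma \ref{lem:basic}c, that the inequality is strict. By Lemma \ref{lem:basic}b, we may further assume that each is the sum of a bounded and a Gaussian variable. For a small fixed $\lambda$, the pair $(X^-,Y^+)$ is then eventually ordered, and it tends to $(X,Y)$ as $\eps\to0$.\qed

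\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

Write $N=N_\beta$. Its $k$-th iterate is $N_{\beta_k}$, where $1+\beta_k^2=(1+\beta^2)^k\to\infty$. Hence every eventually ordered pair satisfies
\begin{equation}\label{eqn:iterate}
N^kX\prec_rN^kY\qquad\text{for all large }k.
\end{equation}

\textit{Part a.} Suppose that $\kappa_r^*(X)\leq\kappa_r^*(Y)$ but $\theta(X)>\theta(Y)$. Standardize both variables. By Corollary \ref{cor:closure} and continuity, there is an eventually ordered pair with $\theta(X')>\theta(Y')$. Preservation of rankings gives $\theta(N^kX')>\theta(N^kY')$ for all $k$, which contradicts \eqref{eqn:iterate}. Thus $\kappa_r^*(X)\leq\kappa_r^*(Y)$ implies $\theta(X)\leq\theta(Y)$. This says that $\theta=h(\kappa_r^*)$ with $h$ nondecreasing. If $h$ were constant on an interval in the range of $\kappa_r^*$, then $\theta$ would be constant on a nonempty open set. By Lemma \ref{lem:basic}d, this is impossible for a strict measure.

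\textit{Part b.} Suppose that $\theta(X)>0$ and $\kappa_r(X)\leq0$. By Lemma \ref{lem:basic}c we may assume that $\kappa_r(X)<0$. Take $Y_0$ with $\theta(Y_0)<0$. By \eqref{eqn:shrink}, a high iterate $Y=N^lY_0$ has $\kappa_r^*(Y)>\kappa_r^*(X)$, and it still has $\theta(Y)<0$. After standardization, Corollary \ref{cor:closure} gives a nearby eventually ordered pair with $\theta(X')>0>\theta(Y')$. These signs persist under $N^k$, which contradicts \eqref{eqn:iterate}. The case $\theta<0$ and $\kappa_r\geq0$ is excluded in the same way, with the roles of $X$ and $Y$ exchanged.

\textit{Part c.} We first show that $\kappa_r^*$ is constant on the zero set of $\theta$. Otherwise there are standardized $X$ and $Y$ with $\theta(X)=\theta(Y)=0$ and $\kappa_r(Y)-\kappa_r(X)=3\Delta>0$. They have to be perturbed without leaving the zero set.

By strictness and Lemma \ref{lem:basic}b and d, there are standardized $X_0$ and $X_1$ with
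\[\theta(X_0)<0<\theta(X_1),\qquad|\kappa_r(X_i)-\kappa_r(X)|<\Delta,\]
each of which is a bounded variable plus $\tau Z$, for a common $\tau$. Let $X_u$ be their mixture with weights $1-u$ and $u$. Construct $Y_v$ from $Y$ in the same way. These mixtures are standardized, so their $r$-th cumulants are affine in the weights. Thus $\kappa_r(Y_v)-\kappa_r(X_u)\geq\Delta$ for all $u,v\in[0,1]$. Their bounded parts lie in a common interval $[-b,b]$.

Fix $\lambda\leq\lambda_0(b,\Delta)$, and choose $\eps$ so small that
\[\theta(X_0^-)<0<\theta(X_1^-),\qquad\theta(Y_0^+)<0<\theta(Y_1^+).\]
By the intermediate value theorem, $\theta(X_u^-)=\theta(Y_v^+)=0$ for some $u$ and $v$. This pair is eventually ordered by Theorem \ref{thm:order}. But $\theta$ vanishes at all iterates of both variables, which contradicts \eqref{eqn:iterate} and strictness.

Since $\theta(Z)=0$, it follows that $\theta$ has no zero in the open dense set $O=\{\kappa_r\neq0\}$. For $X\in O$, the continuous path $X+\sigma Z$, $\sigma\geq0$, stays in $O$. Hence $N$ preserves the sign of $\theta$ on $O$. By Lemma \ref{lem:basic}d at $Z$ and density, $\theta$ takes both signs on $O$. The proof of part b can now be carried out inside $O$, and it gives $\sign\theta=\sign\kappa_r$ there. Finally, if $\kappa_r(X)=0$, then $X$ is a limit of points with $\kappa_r>0$ and of points with $\kappa_r<0$, by Lemma \ref{lem:basic}c. So $\theta(X)=0$.\qed

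\subsection{Proofs of Theorem \ref{thm:alt} and Corollary \ref{cor:sum}}\label{s:alt}

The alternatives exclude each other because cumulants are additive. Assume that the first one fails. Write $\langle\cU\rangle$ and $\langle\cV\rangle$ for the sets of nonempty finite sums of members of $\cU$ and of $\cV$, and $\hat f(t)=\int e^{itx}f(x)\,\mathrm{d}x$. In the case of $\cP_s$, all cumulant indices below are restricted to even integers.

\textit{Step 1: prescribing cumulants.} For each $m$, consider
\[D_m=\left\{\big(\kappa_j(X)-\kappa_j(Y)\big)_{j\leq m}:X\in\langle\cU\rangle,\ Y\in\langle\cV\rangle\right\}.\]
This set is closed under addition, and it is open by Lemma \ref{lem:basic}c. Suppose that its convex hull does not contain zero. Then $\sum_j\ell_jx_j\geq0$ on $D_m$ for some $\ell\neq0$. Let $j$ be the least index with $\ell_j\neq0$, and apply the inequality to $aX$ and $a'Y$, where $X\in\cU$ and $Y\in\cV$. Letting $a'\to0$, dividing by $a^j$ and letting $a\to0$ gives $\ell_j\kappa_j(X)\geq0$. In the same way, $\ell_j\kappa_j(Y)\leq0$. Both inequalities are strict because $\kappa_j$ is an open map, and this contradicts our assumption.

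So $\sum_ip_ix^{(i)}=0$ for some $x^{(i)}\in D_m$ and $p_i>0$. Since $D_m$ is open, we can make the $p_i$ rational by moving $x^{(1)}$ slightly. Clearing denominators gives $0\in D_m$. An open set that contains zero and is closed under addition is the whole space.

\textit{Step 2: prescribing ratios of characteristic functions.} For $T>0$, let $\cH$ be the real vector space of smooth functions $\psi$ on $[-2T,2T]$ with $\psi(0)=0$ and $\psi(-t)=\overline{\psi(t)}$. In the case of $\cP_s$ we also require $\psi$ to be real. Let $\cE$ consist of the $\psi\in\cH$ for which
\[\hat f=\hat g\,e^\psi\ \text{ on }[-2T,2T]\qquad\text{for some }f\in\langle\cU\rangle,\ g\in\langle\cV\rangle.\]
We claim that, for every $T$ and $k$, the set $\cE$ is dense in $\cH$ in the $C^k$ norm.

Fix an index $j$ and a real number $a$. By Step 1, there are $f\in\langle\cU\rangle$ and $g\in\langle\cV\rangle$ such that $\chi=\log(\hat f/\hat g)$, which is smooth near zero, has the expansion $a(it)^j+O(|t|^{j+1})$. Take $n$-fold sums and scale them by $n^{-1/j}$. This shows that $n\chi(n^{-1/j}t)\in\cE$ for large $n$. By Taylor's theorem, these functions converge to $a(it)^j$ with all derivatives. Since $\cE$ is closed under addition, its closure contains all polynomials in $\cH$. These are dense by the Weierstrass theorem, which proves the claim.

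\textit{Step 3: matching the zeros.} By Lemma \ref{lem:basic}b, $\cU$ contains the sum of a bounded and a Gaussian variable. Add a small symmetric two-point variable and rescale. We obtain $f\in\cU$ such that $\hat f$ is entire and has least positive zero equal to one. Choose $g\in\cV$ in the same way.

Let $J$ be an even probability density with all moments finite whose characteristic function vanishes outside $[-1,1]$. For example, take the normalized square of the Fourier transform of a real even smooth function supported in $[-1/2,1/2]$. Put $J_T(x)=TJ(Tx)$. By Lemma \ref{lem:basic}a, we can fix $T\geq1$ with $f*J_T\in\cU$ and $g*J_T\in\cV$.

List the zeros of $\hat f$ and of $\hat g$ in $(0,2T]$, with multiplicities, as $1=a_1\leq a_2\leq\cdots$ and $1=b_1\leq b_2\leq\cdots$. Both lists are finite. Define
\[P_1(t)=\prod_l\hat f(t/b_l),\qquad P_2(t)=\prod_i\hat g(t/a_i).\]
In $(0,2T]$, the zeros of either product are the numbers $a_ib_l\leq2T$, counted once for each pair $(i,l)$. The negative zeros are their reflections. Hence $P_2/P_1$ extends to a smooth function without zeros on $[-2T,2T]$, and $P_2=P_1e^\psi$ there for some $\psi\in\cH$.

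\textit{Step 4: absorbing the error.} By openness and \eqref{eqn:norms}, there are $k$ and $\eta>0$ such that $f*J_T*\pi\in\cU$ and $g*J_T*\pi\in\cV$ for every probability measure $\pi$ with all moments finite and $|\pi-\delta_0|_k<\eta$. Here $\delta_0$ is the point mass at zero, and $\pi$ is symmetric in the case of $\cP_s$.

Fix an even smooth function $\zeta$ that equals one on $[-T,T]$ and is supported in $(-2T,2T)$. By Step 2, choose $f_1\in\langle\cU\rangle$ and $g_1\in\langle\cV\rangle$ with $\hat f_1=\hat g_1e^{\psi_1}$ on $[-2T,2T]$, where $\psi_1$ is close to $\psi$ in $C^{k+2}$. Define $\nu$ by $\hat\nu=\zeta\cdot(\psi-\psi_1)$. Then $\nu$ is a real rapidly decreasing function with integral zero, and it is even in the case of $\cP_s$. Integration by parts gives $|\nu|_k\leq C\|\psi-\psi_1\|_{C^{k+2}}$, where $C$ depends only on $k$ and $\zeta$.

The positive and negative parts $\nu_+$ and $\nu_-$ have equal masses. Let $\pi_\pm$ be the compound Poisson laws with $\hat\pi_\pm=\exp\{\hat\nu_\pm-\hat\nu_\pm(0)\}$. By \eqref{eqn:norms}, $|\pi_\pm-\delta_0|_k\leq e^{2|\nu|_k}-1$, which is less than $\eta$ if $\psi_1$ is close enough to $\psi$. On $[-T,T]$ we have $\hat\pi_+=\hat\pi_-e^{\psi-\psi_1}$, and outside that interval $\hat J_T=0$. Therefore
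\[\hat J_T\,\hat\pi_+\,P_1\,\hat f_1=\hat J_T\,\hat\pi_-\,P_2\,\hat g_1\qquad\text{on all of }\mR.\]
Since $b_1=1$, the left side is the characteristic function of the convolution of $f*J_T*\pi_+$, of rescaled copies of $f$, and of $f_1$. This distribution belongs to $\langle\cU\rangle$. The right side shows in the same way that it belongs to $\langle\cV\rangle$, which proves the theorem.

For the corollary, take $\cU=\{\theta>0\}$ and $\cV=\{\theta<0\}$. The sum rule excludes the second alternative, so the first holds for some $j$ and $s$. Location invariance, or symmetry, excludes $j=1$, and positivity of the variance excludes $j=2$. Suppose that $\theta$ is also a strict Oja measure. By Lemma \ref{lem:basic}d, each zero of $\theta$ lies in the closures of both $\cU$ and $\cV$, so it is a zero of $\kappa_j$. Hence $\sign\theta=s\sign\kappa_j$ everywhere. Then $\theta$ is Gaussian centered and preserves zeros, and Theorem \ref{thm:main}c applies.\qed

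\subsection{Proofs of Theorems \ref{thm:robust} and \ref{thm:example}}\label{s:robust}

Let $j\geq r$, with $j$ even if $r=4$, and choose $\alpha$ with $\max(p,j-1)<\alpha<j$. For $Y\in\cP_r$ and $x>1$, let $Y_x$ equal $Y+x$ with probability $x^{-\alpha}$, and $Y$ otherwise. If $r=4$, give the shift a random sign. As $x\to\infty$, we have $d_p(Y_x,Y)^p\leq x^{p-\alpha}\to0$. The moments of order less than $j$ converge, while the $j$-th tends to infinity. Hence
\begin{equation}\label{eqn:outlier}
\theta(Y_x)\to\theta(Y),\qquad\kappa_j^*(Y_x)\to\infty.
\end{equation}

For part a of Theorem \ref{thm:robust}, take any $X$ with $\theta(X)\in I_1$. By \eqref{eqn:outlier} with $j=r$, there is $Y$ with $\theta(Y)\in I_2$ and $\kappa_r^*(Y)>\kappa_r^*(X)$. Standardize both and apply Corollary \ref{cor:closure}. For part b, take $I_1$ entirely above $I_2$, and on opposite sides of zero in the statement on signs. Part a and \eqref{eqn:iterate} then give the first two statements. The third follows from Theorem \ref{thm:main}c, since by \eqref{eqn:outlier} there is a distribution with $\theta<0$ and $\kappa_r>0$.

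For part c, apply Theorem \ref{thm:alt} to $\cU=\theta^{-1}(I_1)$ and $\cV=\theta^{-1}(I_2)$. The indices $j=1,2$ cannot separate these sets, and neither can odd indices when $r=4$. For every other $j$, both sets contain distributions with $\kappa_j>0$, by \eqref{eqn:outlier}. So the second alternative holds.

To prove Theorem \ref{thm:example}, let $\varphi$ be the characteristic function of $X\in\cP$. For $t\geq0$, put $\mu(t)=\min_{0\leq u\leq2t}|\varphi(u)|$. Where $\mu(t)>0$, define $\chi(t)=2\arg\varphi(t)-\arg\varphi(2t)$, using the continuous argument that vanishes at zero. Let
\[\theta_+(X)=\sup_{t:\,\mu(t)>0}\min\Big\{\mu(t),\ \big(\chi(t)-1\big)_+,\ \big(1+\min_{0\leq u\leq t}\chi(u)\big)_+\Big\},\]
and $\theta_0(X)=\theta_+(X)-\theta_+(-X)$. This functional is bounded, invariant and odd under reflection. It is positive exactly when $\chi$ exceeds $1$ before reaching $-1$, and negative exactly when $\chi$ falls below $-1$ before reaching $1$. Gaussian noise changes neither $\chi$ nor its domain, so signs and zeros are preserved. For the sum of $Z$ and a standard exponential variable, $\chi(t)=2\arctan t-\arctan2t$ increases from $0$ to $\pi/2$. Hence $\theta_0$ takes both signs.

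Let $X_n\to X$ weakly, so that the characteristic functions converge locally uniformly. Since $\mu(t)\to0$ as $t\to\infty$, for each $\eta\in(0,1)$ there is $t_\eta$ with $\mu(t_\eta)=\eta$. On $[0,t_\eta]$, the functions $\mu_n$ and $\chi_n$ of $X_n$ converge uniformly to $\mu$ and $\chi$. The terms of the supremum with $t>t_\eta$ are at most $\mu_n(t_\eta)$, which tends to $\eta$. Thus $\limsup|\theta_+(X_n)-\theta_+(X)|\leq\eta$, which proves weak continuity. Finally, moving a small mass far to the left keeps $\theta_0$ positive and makes $\kappa_3$ negative.\qed

\section*{References}
\begin{description}
\item An, H., Zhang, K., Oja, H., and Marron, J. S. (2019), Variable screening based on Gaussian Centered L-moments, arXiv:1908.11048.
\item Brown, B. M., and Hettmansperger, T. P. (1996), Normal scores, normal plots, and tests for normality, \textit{Journal of the American Statistical Association}, 91, 1668--1675.
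\item Decurninge, A. (2014), Multivariate quantiles and multivariate L-moments, arXiv:1409.6013.
\item de la Cerda, S. (2026), A characterization of the cumulants as continuous moment-based statistics, arXiv:2606.29615.
\item Guan, M., Zou, Z., and Hu, T. (2026), Moment inequalities for higher-order (inverse) stochastic dominance, arXiv:2601.03541.
\item Hosking, J. R. M. (1990), L-moments: analysis and estimation of distributions using linear combinations of order statistics, \textit{Journal of the Royal Statistical Society, Series B}, 52, 105--124.
\item Kr\"atschmer, V., Schied, A., and Z\"ahle, H. (2014), Comparative and qualitative robustness for law-invariant risk measures, \textit{Finance and Stochastics}, 18, 271--295.
\item Mattner, L. (1999), What are cumulants?, \textit{Documenta Mathematica}, 4, 601--622.
\item Mattner, L. (2004), Cumulants are universal homomorphisms into Hausdorff groups, \textit{Probability Theory and Related Fields}, 130, 151--166.
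\item Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024), Monotone additive statistics, \textit{Econometrica}, 92, 995--1031.
\item Oja, H. (1981), On location, scale, skewness and kurtosis of univariate distributions, \textit{Scandinavian Journal of Statistics}, 8, 154--168.
\item Pomatto, L., Strack, P., and Tamuz, O. (2020), Stochastic dominance under independent noise, \textit{Journal of Political Economy}, 128, 1877--1900.
\item Radoji\v{c}i\'c, U., Nordhausen, K., and Oja, H. (2020), Notion of information and independent component analysis, \textit{Applications of Mathematics}, 65, 311--330.
\item Ruzsa, I. Z., and Sz\'ekely, G. J. (1988), \textit{Algebraic Probability Theory}, Chichester: Wiley.
\item van Zwet, W. R. (1964), \textit{Convex Transformations of Random Variables}, Amsterdam: Mathematisch Centrum.
\end{description}

\end{document}
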